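\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}
\allowdisplaybreaks[4]
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\wh}{\widehat}

\begin{document}
\baselineskip 15pt
\title{\bf\Large When is the limit law of stationary maxima unchanged by every replacing scheme?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:}\ \ Consider a stationary sequence whose normalized maxima have a continuous limit law. No mixing is assumed. We prove that this law is preserved by every data-independent scheme of replacing terms by those of an independent copy if and only if Leadbetter's condition $D(u_n)$ and a weak anti-clustering condition hold. When the copy fails to preserve the law under all schemes, so does every other independent stationary sequence. The proof rests on an inequality which is uniform in the sample size. Fix a level that the sample stays below with probability bounded away from zero, and suppose that replacing changes this probability by at most $\delta$ on every initial segment. Then the non-exceedance events of any two disjoint index sets are independent up to an error of order $\log\log(1/\delta)/\log(1/\delta)$. For an independent copy the error is of the order of the square of this quantity. Both orders are optimal. An example shows that schemes with a limiting frequency are too few to force $D(u_n)$.

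{\bf Key Words:}\ \ extreme value theory; random replacing; Leadbetter's condition; stability of characterizations

{\bf AMS Classification:}\ \ Primary 60G70; secondary 60G10, 62E10
\end{quote}

\section{Introduction}

A gap in a series of observations is often filled from a second series. If the completed record is to be used for the study of extremes, its maximum should have about the same distribution as the maximum of the original record, wherever the gaps happen to lie. This paper determines the stationary sequences for which this is possible.

Let $X=\{X_n,n\ge1\}$ be strictly stationary with marginal distribution function $F$. A \emph{donor} is a strictly stationary sequence $\wh X$ independent of $X$. It is an \emph{independent copy} if it has the law of $X$. A \emph{scheme} is a sequence $\be=\{\varepsilon_n,n\ge1\}$ of zeros and ones, random or not, which is independent of $(X,\wh X)$. The replaced sequence is
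\begin{equation}\label{model}
X_n(\be)=\varepsilon_nX_n+(1-\varepsilon_n)\wh X_n .
\end{equation}
Write $M_n(\cdot)$ for the maximum of the first $n$ terms, $S_n=\varepsilon_1+\dots+\varepsilon_n$, and $u_n(x)=a_n^{-1}x+b_n$ with $a_n>0$, $b_n\in\mathbb R$. We call a scheme \emph{regular} if $S_n/n$ converges in probability to a random variable $\lambda$.

For samples in which the missing terms are dropped, the joint limit of the complete and the incomplete maximum was found by Mladenovi\'c and Piterbarg (2006) for constant $\lambda$ and by Krajka (2011) for random $\lambda$. See Hashorva et al. (2013) for weakly and strongly dependent Gaussian sequences. Replacing was studied under mixing conditions by Hall and H\"usler (2006) and Robert (2010). Li and Tan (2023) assumed $F^n(u_n(x))\to G(x)$, a two-level version of Leadbetter's condition $D(u_n)$, and the condition $D'(u_n)$. For an independent copy and a regular scheme they obtained
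\begin{equation}\label{LT}
\lim_{n\to\infty}P[M_n(X(\be))\le u_n(x),\,M_n(X)\le u_n(y)]=G(\min\{x,y\})\,EG^{1-\lambda}(\max\{x,y\}).
\end{equation}
They deduced that the replaced maximum keeps the limit law of $M_n(X)$:
\begin{equation}\label{inv}
\lim_{n\to\infty}P[M_n(X(\be))\le u_n(x)]=G(x)\qquad\mbox{for all }x\in\mathbb R .
\end{equation}

In these works the dependence structure is a hypothesis. We ask whether it can be recovered from (\ref{inv}). This is not evident, because in (\ref{model}) the kept part and the inserted part are independent whatever $X$ is. The relation (\ref{inv}) only compares an index set with its complement, whereas $D(u_n)$ concerns any two separated index sets.

The closest converse known to us is due to Jakubowski (1991) and Doukhan et al. (2015, Theorem 2.3). They characterized the existence of a phantom distribution function by the relation
$$\sup_{p,q}\big|P[M_{p+q}(X)\le v_n]-P[M_p(X)\le v_n]P[M_q(X)\le v_n]\big|\to0$$
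along suitable levels $v_n$. In our terms this is invariance under the schemes that switch once. It involves only intervals, and it does not imply $D(u_n)$ (see Theorem 2.4). Also related is the characterization of the Poisson process by splitting, see Nehring (2014). There the two parts of one process are assumed independent, while here their independence is to be proved.

We show that, when the normalized maxima have a continuous limit law, (\ref{inv}) holds for an independent copy and all schemes exactly when $D(u_n)$ and a weak form of $D'(u_n)$ hold. If the limit law is that of the associated i.i.d.\ sequence, this invariance is equivalent to $D(u_n)$ alone. We also bound Leadbetter's mixing coefficient by the effect of replacing, with the optimal order. Non-regular schemes cannot be left out: there is a sequence which satisfies (\ref{LT}) for every regular scheme and violates $D(u_n)$.

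Section 2 states the results and Section 3 contains the proofs.

\section{Main results}

Put $[n]=\{1,\dots,n\}$ and $M(X,A)=\max\{X_i:i\in A\}$, with $M(X,\emptyset)=-\infty$. The cardinality of $A$ is $\sharp A$. The first definition is the classical one, see Leadbetter et al. (1983).

\medskip
\textbf{Definition 2.1}. Let $\alpha_{n,l}(u)$ be the maximum of
$$\big|P[M(X,A\cup B)\le u]-P[M(X,A)\le u]\,P[M(X,B)\le u]\big|$$
over $A,B\subset[n]$ with $\min B-\max A\ge l$. Condition $D(u_n)$ holds if $\alpha_{n,l_n}(u_n)\to0$ for some positive integers $l_n=o(n)$.

\medskip
\textbf{Definition 2.2}. Condition $D^\circ(u_n)$ holds if
$$\lim_{k\to\infty}\limsup_{n\to\infty}\,k\,P\big[\mbox{at least two of }X_1,\dots,X_{\lfloor n/k\rfloor}\mbox{ exceed }u_n\big]=0 .$$
Condition $D'(u_n)$ requires the same of the larger quantity $n\sum_{j=2}^{\lfloor n/k\rfloor}P[X_1>u_n,X_j>u_n]$, so it implies $D^\circ(u_n)$.

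\medskip
\textbf{Theorem 2.1}. {\sl Let $X$ be strictly stationary, and suppose that $P[M_n(X)\le u_n(x)]\to G(x)$ for all $x$, where $G$ is a continuous distribution function. Fix $\rho\in(0,1)$. The following are equivalent.

(a) With an independent copy as donor, (\ref{inv}) holds for every scheme.

(b) With an independent copy as donor, (\ref{inv}) holds for every scheme whose terms are independent and satisfy $P[\varepsilon_i=0]\le\rho$ for all $i$.

(c) There is a donor for which (\ref{inv}) holds for every nonrandom scheme.

(d) $D(u_n(x))$ and $D^\circ(u_n(x))$ hold for every $x$ with $G(x)>0$.

(e) For every $x$ with $G(x)>0$,
\begin{equation}\label{unif}
\lim_{n\to\infty}\max_{A\subset[n]}\big|P[M(X,A)\le u_n(x)]-G(x)^{\sharp A/n}\big|=0 .
\end{equation}}

\textbf{Corollary 2.1}. {\sl Let $X$ and $G$ be as in Theorem 2.1.

(i) If (c) holds, then $G$ is an extreme value distribution.

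(ii) If $F^n(u_n(x))\to G(x)$ for all $x$, then (a) holds if and only if $D(u_n(x))$ holds for every $x$ with $G(x)>0$.}

\medskip
\textbf{Remark 2.1}. (i) Theorem 2.1 assumes nothing about $F$, and $n(1-F(u_n(x)))$ may be unbounded. For instance, the mixture of i.i.d.\ sequences in Theorem 2.10 of Doukhan et al. (2015), with $v_n=\log n$, has extremal index zero. It satisfies (e) by dominated convergence.

(ii) Li and Tan (2023, Remark 2.2) raise the case of a donor whose dependence differs from that of $X$. By the equivalence of (a) and (c), invariance under all schemes cannot be gained by any choice of the dependence or of the marginal law of the donor.

\medskip
Theorem 2.1 is derived from an inequality for a fixed sample size and level. Define
\begin{align*}
\delta_n(u)&=\max_{j\le n}\ \max_{\bb\in\{0,1\}^j}\big|P[M_j(X(\bb))\le u]-P[M_j(X)\le u]\big|,\\
\Delta_n(u)&=\max_{A\subset[n]}\big|P[M(X,A)\le u]-P[M_n(X)\le u]^{\sharp A/n}\big| .
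\end{align*}
The difference in Definition 2.1 is at most $3\Delta_n(u)$ for all disjoint $A,B\subset[n]$, separated or not. In particular $\alpha_{n,l}(u)\le3\Delta_n(u)$ for every $l\ge1$. For $0<\delta<e^{-e}$ put
$$\omega(\delta)=\frac{\log\log(1/\delta)}{\log(1/\delta)} .$$

\textbf{Theorem 2.2}. {\sl For every $T>0$ there are positive constants $C$ and $\delta_0$, depending only on $T$, with the following property. Let $X$ be strictly stationary, let $\wh X$ be any donor, and let $n\ge1$, $u\in\mathbb R$ and $0<\delta\le\delta_0$ satisfy $P[M_n(X)\le u]\ge e^{-T}$ and $\delta_n(u)\le\delta$. Then
$$\Delta_n(u)\le C\,\omega(\delta).$$
If $\wh X$ is an independent copy, then
$$\Delta_n(u)\le C\,\omega(\delta)^2 .$$}

Neither order can be improved, even for the mixing coefficient at distance $n/3$.

\medskip
\textbf{Theorem 2.3}. {\sl There is an absolute constant $c>0$ such that the following holds for $\sigma\in\{1,2\}$, all sufficiently small $\delta>0$ and all multiples $n$ of $9$ with $n\ge\delta^{-2}$. There are a strictly stationary $\{0,1\}$-valued sequence $X$ and a donor, both depending on $\sigma,\delta,n$, such that
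$$P[M_n(X)\le0]=e^{-1},\qquad \delta_n(0)\le\delta,\qquad 3\Delta_n(0)\ge\alpha_{n,n/3}(0)\ge c\,\omega(\delta)^\sigma .$$
For $\sigma=2$ the donor is an independent copy.}

\medskip
The last result shows that ``every scheme'' in (a) cannot be weakened to ``every regular scheme'', even if the joint limit (\ref{LT}) is required.

\medskip
\textbf{Theorem 2.4}. {\sl Let $G(x)=\exp(-e^{-x})$ and $u_n(x)=x+\log n$. There is a strictly stationary, pairwise independent sequence $X$ with marginal distribution $G$ such that

(i) $P[M_n(X)\le u]=G(u)^n$ for all $n$ and $u$, and $D'(u_n(x))$ holds for all $x$;

(ii) with an independent copy as donor, (\ref{LT}) and (\ref{inv}) hold for all $x,y$ and every regular scheme;

(iii) $D(u_n(x))$ fails for $x=-\log6$.}

\section{Proofs}

For a given level $u$ and a finite index set $A$ write
$$N(A)=\sharp\{i\in A:X_i>u\},\qquad v(A)=P[N(A)=0],\qquad p(A)=1-v(A),\qquad f(A)=-\log v(A),$$
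and $N=N([n])$. A hat denotes the same quantity for the donor. An interval is a set of consecutive integers. If $R$ is a uniformly chosen subset of a finite set $J$, then $Ep(R)=E[1-2^{-N(J)}]$, and therefore
\begin{equation}\label{half}
\tfrac14P[N(J)\ge2]\le Ep(R)-\tfrac12p(J).
\end{equation}

We begin with five lemmas for Theorem 2.2. Until that theorem is proved we work under its hypotheses. The letter $C$ and the constants in $O(\cdot)$ depend only on $T$, and $\delta_0$ is taken small enough in terms of $T$. Put $\tau=f([n])\le T$. By stationarity and independence, for every interval $I\subset[n]$ and every $A\subset I$,
\begin{equation}\label{basic}
|v(A)\wh v(I\setminus A)-v(I)|\le\delta .
\end{equation}
Both terms are at least $e^{-T}/2$. Hence, with $\delta'=2e^T\delta$,
\begin{equation}\label{basiclog}
|f(A)+\wh f(I\setminus A)-f(I)|\le\delta' .
\end{equation}

\textbf{Lemma 3.1}. {\sl If $A\subset[n]$ is a union of at most $j$ intervals, then $f(A)$ and $\wh f(A)$ both differ from $\tau\sharp A/n$ by at most $7j\delta'$.}

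\textbf{Proof}: Put $\psi(a)=f([a])-\tau a/n$ for $0\le a\le n$, and $\Psi=\max|\psi|$. Using (\ref{basiclog}) for $[a]\subset[a+b]$ and for $\emptyset\subset[b]$, we get
$$|\psi(a)+\psi(b)-\psi(a+b)|\le2\delta',\qquad a+b\le n .$$
For $a\le n/2$, the choice $b=a$ gives $|\psi(a)|\le\Psi/2+\delta'$. For $a>n/2$, the choice $b=n-a$ and $\psi(n)=0$ give $|\psi(a)|\le\Psi/2+3\delta'$. So $\Psi\le6\delta'$.

We now use induction on $j$, the case $A=\emptyset$ being trivial. Let $I$ be the smallest interval containing $A$. Then $I\setminus A$ is a union of at most $j-1$ intervals. By (\ref{basiclog}), $f(A)$ is within $\delta'$ of $f(I)-\wh f(I\setminus A)$, and $\wh f(A)$ is within $\delta'$ of $f(I)-f(I\setminus A)$. In both cases the total error is at most $\delta'+6\delta'+7(j-1)\delta'$. \hfill$\Box$

\medskip
Put $\eta=\delta^{1/2}$ and $k=\lceil1/\eta\rceil$. If $n\le k$, Lemma 3.1 gives $\Delta_n(u)\le C\eta$, which is stronger than Theorem 2.2. So assume $n>k$, and divide $[n]$ into nonempty intervals $K_1,\dots,K_k$, called cells, with $\sharp K_s\le2n/k$. Lemma 3.1 and $p\le f$ give
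\begin{equation}\label{cell}
p(K_s)\le C\eta,\qquad \wh p(K_s)\le C\eta .
\end{equation}

\textbf{Lemma 3.2}. {\sl For $0\le q\le1$ we have $|E(1-q)^N-e^{-\tau q}|\le C\eta$, and the same holds for $\wh N$.}

\textbf{Proof}: Let $J$ be a cell. By (\ref{basic}), $|p(J)-\wh p(J)|\le\delta$, and for every $R\subset J$,
$$p(R)+\wh p(J\setminus R)\le p(J)+\delta+p(J)\wh p(J).$$
Average over $R$ and apply (\ref{half}) to both sequences. With (\ref{cell}) this yields
$$\tfrac14P[N(J)\ge2]+\tfrac14P[\wh N(J)\ge2]\le\tfrac32\delta+p(J)\wh p(J)\le C\eta^2 .$$
Thus the number $N^*$ of cells with $N(K_s)\ge1$ satisfies $P[N^*\ne N]\le C\eta$.

Select the cells independently with probability $q$, and let $U$ be the union of those selected. By Lemma 3.1,
$$E(1-q)^{N^*}=Ev(U)=Ee^{-\tau\sharp U/n}+O(\eta).$$
The variable $\sharp U/n$ has mean $q$ and variance at most $2/k$. By Taylor's formula the last expectation is $e^{-\tau q}+O(\eta)$. The proof for $\wh N$ is the same. \hfill$\Box$

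\medskip
Lemma 3.1 says nothing about sets with very many components, such as the even integers. To reach them we show that a generating function has no zeros in a large disc. This device comes from the proof of Raikov's (1938) theorem on the factors of the Poisson law. Logarithmic rates are also familiar from the stability theory of that theorem, see Ma\v{c}ys (1971, 1976) and Chistyakov (1979). In particular, Ma\v{c}ys (1976) gave a lower bound of order $\omega^2$ in that problem.

\medskip
\textbf{Lemma 3.3}. {\sl There is an absolute constant $\gamma\in(0,1)$ with the following property. If an entire function $H(z)=\sum H_jz^j$ satisfies $|H|\le2$ for $|z|\le1$ and $|H|\le\kappa\le2$ on $[0,1]$, then $|H_j|\le2^{j+1}\kappa^\gamma$ for all $j$.}

\textbf{Proof}: Let $h(z)$ be the harmonic measure of the slit $[0,1]$ in the unit disc with this slit removed. The two-constants theorem (Ransford 1995, Section 4.3) gives $|H(z)|\le2(\kappa/2)^{h(z)}$. The function $h$ is positive and continuous, and it tends to $1$ as $z\to1/2$. So it is at least some $\gamma>0$ on the circle $|z|=1/2$. Cauchy's estimate on this circle finishes the proof. \hfill$\Box$

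\medskip
Let $m$ be the largest integer with $m^{2m}\le\eta^{-\gamma}$. Then $m$ is as large as we wish when $\delta_0$ is small, and
\begin{equation}\label{m}
\eta\le\eta^\gamma\le m^{-2m},\qquad 1/m\le C\omega(\delta).
\end{equation}
Put $\sigma=2$ if $\wh X$ is an independent copy, and $\sigma=1$ otherwise. For $i\in[n]$ define
$$q_i=E[2^{-N};X_i>u],\qquad \mu_i=2q_i/E2^{-N}.$$
Note that $E2^{-N}\ge e^{-T}$.

\medskip
\textbf{Lemma 3.4}. {\sl For every $A\subset[n]$ we have $|f(A)-\sum_{i\in A}\mu_i|\le Cm^{-\sigma}$.}

\textbf{Proof}: Let $B=[n]\setminus A$ and
$$g(z)=E\Big[\Big(\frac{1-z}2\Big)^{N(A)}\Big(\frac{1+z}2\Big)^{N(B)}\Big]=\sum_jg_jz^j .$$
Define $\wh g$ in the same way from the donor. Both polynomials are bounded by $1$ in the unit disc, and
\begin{equation}\label{g01}
g(1)=v(A),\qquad g_0=E2^{-N},\qquad g_1=E[N2^{-N}]-2\sum_{i\in A}q_i .
\end{equation}

\emph{Step 1: the size of the coefficients.} Write $E((1+z)/2)^N=\sum c_jz^j$. Then $|g_j|\le c_j$ and $\sum c_j=1$. By Lemma 3.2, this polynomial is within $C\eta$ of $e^{\tau(z-1)/2}$ on $[0,1]$. Lemma 3.3 and (\ref{m}) give
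$$\big|c_j-e^{-\tau/2}(\tau/2)^j/j!\big|\le C2^jm^{-2m}.$$
For $j\le m$ the right side is at most $1/j!$, since $m$ is large. With $L=T+1$ we obtain
\begin{equation}\label{coef}
|g_j|\le\frac{L^j}{j!}\quad(j\le m),\qquad
\sum_{j>m}|g_j|\le1-\sum_{j\le m}c_j\le\frac{T^{m+1}}{(m+1)!}+C2^mm^{-2m}\le2^{-m}.
\end{equation}
The same bounds hold for $\wh g$.

\emph{Step 2: a product identity.} Fix $z\in[0,1]$. Form a random set $R\subset[n]$, independent of both sequences, by including the indices independently, with probability $(1+z)/2$ on $A$ and $(1-z)/2$ on $B$. Condition on $(X,\wh X)$. The events $\{N(R)=0\}$ and $\{\wh N([n]\setminus R)=0\}$ are then independent, unless the two sequences exceed $u$ at a common index. By (\ref{cell}), this exception has probability at most $\sum_sp(K_s)\wh p(K_s)\le C\eta$. The product of the two conditional probabilities has expectation $g(z)\wh g(-z)$. Therefore, by (\ref{basic}),
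$$g(z)\wh g(-z)=E\big[v(R)\wh v([n]\setminus R)\big]+O(\eta)=e^{-\tau}+O(\eta).$$
By Lemma 3.3, the coefficient of $z^j$ in $g(z)\wh g(-z)-e^{-\tau}$ has modulus at most $C2^jm^{-2m}$.

\emph{Step 3: absence of zeros.} Let $Q$ and $\wh Q$ be the truncations of $g$ and $\wh g$ at degree $m$, and put $r=m/(4eL)$. The coefficients of $Q(z)\wh Q(-z)-e^{-\tau}$ of order $j\le m$ are those bounded in Step 2. By (\ref{coef}), those of order $j>m$ have modulus at most $(2L)^j/j!\le(2r)^{-j}$. Since $2r\le m$, for $|z|\le r$ we have
$$|Q(z)\wh Q(-z)-e^{-\tau}|\le C(m+1)m^{-m}+2^{-m}<e^{-T}\le e^{-\tau}.$$
So $Q$ has no zero in this disc, and there we can write $Q=g_0e^{\ell}$ with $\ell(z)=\sum_{j\ge1}\ell_jz^j$. The $\ell_j$ are real, and $\ell_1=g_1/g_0$.

\emph{Step 4: the logarithm is almost linear.} By (\ref{coef}), ${\rm Re}\,\ell\le Lr+T$ for $|z|\le r$. Carath\'eodory's inequality for the coefficients of a function with real part bounded above gives $|\ell_j|\le2(Lr+T)r^{-j}$. Hence
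$$|\ell_2|\le C/m,\qquad \sum_{j\ge3}|\ell_j|\le C/m^2 .$$
If $\wh X$ is an independent copy, then $\wh Q=Q$. The coefficient of $z^2$ in $Q(z)Q(-z)$ is $2g_0^2\ell_2$, so in this case Step 2 gives $|\ell_2|\le Cm^{-2m}$. In both cases $\ell(1)=\ell_1+O(m^{-\sigma})$. Also $|Q(1)-v(A)|\le2^{-m}$ by (\ref{coef}). Thus
$$-f(A)=\log g_0+g_1/g_0+O(m^{-\sigma}).$$
Subtract this from the same relation for the empty set, and use (\ref{g01}). \hfill$\Box$

\medskip
It remains to see that the weights $\mu_i$ are almost constant. The next lemma uses only stationarity.

\medskip
\textbf{Lemma 3.5}. {\sl We have $\sum_{i=1}^{n-1}|q_{i+1}-q_i|\le8/n$.}

\textbf{Proof}: Extend $X$ to a two-sided stationary sequence. Let $\xi_i$ be the indicator of $\{X_i>u\}$, and let $N'=\xi_2+\dots+\xi_n$. For $1\le i<n$,
$$q_{i+1}=E[\xi_{i+1}2^{-N'-\xi_1}],\qquad q_i=E[\xi_{i+1}2^{-N'-\xi_{n+1}}].$$
So the sum in the lemma is at most $E[\varphi(N')(\xi_1+\xi_{n+1})]$, where $\varphi(a)=(a+1)2^{-a}$. The function $\varphi$ is nonincreasing on the nonnegative integers. By stationarity,
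$$nE[\xi_1\varphi(N')]=E\sum_{j=1}^n\xi_j\varphi(\xi_{j+1}+\dots+\xi_{j+n-1})\le E\sum_{j=1}^n\xi_j\varphi(\xi_{j+1}+\dots+\xi_n)\le\sum_{a\ge0}\varphi(a)=4 .$$
The last inequality holds because different $j$ with $\xi_j=1$ give different arguments of $\varphi$. Reversing time gives $nE[\xi_{n+1}\varphi(N')]\le4$. \hfill$\Box$

\medskip
\textbf{The proof of Theorem 2.2}. Put $\nu_i=\mu_i-\tau/n$. By Lemmas 3.1 and 3.4 and (\ref{m}), $|\sum_{i\in U}\nu_i|\le Cm^{-\sigma}$ for every union $U$ of cells. Apply this to the cells with a positive sum and to those with a negative sum. This gives $\sum_s|\sum_{i\in K_s}\nu_i|\le Cm^{-\sigma}$. On each cell, $\nu_i$ differs from its average by at most its total variation on that cell. By Lemma 3.5,
$$\sum_{i=1}^n|\nu_i|\le\sum_{s=1}^k\Big|\sum_{i\in K_s}\nu_i\Big|+\frac{2n}k\sum_{i=1}^{n-1}|\mu_{i+1}-\mu_i|\le Cm^{-\sigma}+\frac{32e^T}k\le Cm^{-\sigma}.$$
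Now Lemma 3.4 shows that $|f(A)-\tau\sharp A/n|\le Cm^{-\sigma}$ for every $A\subset[n]$. Hence $\Delta_n(u)\le Cm^{-\sigma}\le C\omega(\delta)^\sigma$. \hfill$\Box$

\medskip
\textbf{The proof of Theorem 2.1}. Since $G$ is continuous, monotonicity in $x$ shows that (\ref{inv}) needs to be checked only where $G(x)>0$. We fix such an $x$, take $u=u_n(x)$, and now put $\tau=-\log G(x)$. By stationarity the probabilities
$$\pi_i=v([i-1])-v([i])=P[X_1\le u,\dots,X_{i-1}\le u,\,X_i>u]$$
are nonincreasing in $i$. In particular $\pi_n\le1/n$.

The implication (a)$\Rightarrow$(b) is trivial. The implication (e)$\Rightarrow$(a) follows by conditioning on the scheme: if $A$ is the set of kept indices, then $v(A)v([n]\setminus A)\to G(x)$ uniformly in $A$. Four implications remain.

\emph{Step 1: (b)$\Rightarrow$(c).} We show that the independent copy is a suitable donor. First take an i.i.d.\ scheme with $P[\varepsilon_i=0]=z\in(0,\rho]$. The replaced maximum is at most $u$ only if all exceedances of $X$ are replaced and no exceedance of $\wh X$ is inserted. This has probability at most $Ez^N\,E(1-z)^N\le(v([n])+z)E(1-z)^N$. So (b) gives
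\begin{equation}\label{tight}
\liminf_{n\to\infty}E(1-z)^N\ge\frac{G(x)}{G(x)+z},\qquad0<z\le\rho .
\end{equation}

Now let $\bb$ be a nonrandom scheme and $B=\{i\le n:\beta_i=0\}$. For $z\in[0,1]$ let $\be^z$ have independent terms with $P[\varepsilon_i^z=0]=z(1-\beta_i)$. Then
$$H_n(z):=P[M_n(X(\be^z))\le u]=E\big[z^{N(B)}(1-z)^{\wh N(B)};\,\Omega_n\big],$$
where $\Omega_n$ is the event that $N([n]\setminus B)=0$ and the two sequences have no common exceedance in $B$. The polynomials $H_n$ are bounded by $1$ on the domain $\{|z|<1,\ |1-z|<1\}$. By (b) they converge to $G(x)$ on $(0,\rho]$. By Vitali's theorem they do so on all of $(0,1)$.

The scheme $\be^{1-z}$ differs from $\bb$ independently at each index, with probability at most $z$. A difference matters only where one of the two sequences exceeds $u$. Hence
$$|H_n(1)-H_n(1-z)|\le2\big(1-E(1-z)^N\big).$$
Let $n\to\infty$ and then $z\to0$. By (\ref{tight}) we get $H_n(1)\to G(x)$, which is (\ref{inv}) for $\bb$.

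\emph{Step 2: (c)$\Rightarrow$(e).} The zero scheme gives $\wh v([n])\to G(x)$. Since $\pi_n$ and $\wh\pi_n$ are at most $1/n$, both $v([n-1])$ and $\wh v([n-1])$ tend to $G(x)>0$. The schemes $(1,0,0,\dots)$ and $(0,1,1,\dots)$ then show that
$$e_n:=P[X_1>u_n(x)]+P[\wh X_1>u_n(x)]\to0 .$$
Changing $j$ terms of a scheme changes $P[M_n(X(\bb))\le u_n(x)]$ by at most $je_n$.

We claim that this probability tends to $G(x)$ uniformly in $\bb$. Otherwise there are $c>0$, integers $n_1<n_2<\cdots$ and schemes $\bb^{(j)}$ with error at least $c$ at time $n_j$. Passing to a subsequence, we may assume $n_{j-1}e_{n_j}\le c/2$, where $n_0=0$. The scheme which agrees with $\bb^{(j)}$ on $(n_{j-1},n_j]$ for every $j$ then has error at least $c/2$ at every $n_j$. This contradicts (c).

The maximum and the minimum over $\bb$ of $P[M_n(X(\bb))\le u_n(y)]$ are nondecreasing in $y$. By the claim they converge to $G(y)$ wherever $G(y)>0$. As $G$ is a continuous distribution function, they converge uniformly on $\mathbb R$. Since $u_n(y)$ takes every real value,
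$$d_n:=\sup_{w\in\mathbb R}\max_{\bb}\big|P[M_n(X(\bb))\le w]-P[M_n(X)\le w]\big|\to0 .$$
For each fixed $j$ we have $\delta_n(u_n(x))\le je_n+\sup_{i>j}d_i$. Thus $\delta_n(u_n(x))\to0$, and Theorem 2.2 with $T=\tau+1$ yields (\ref{unif}).

\emph{Step 3: (e)$\Rightarrow$(d).} Condition $D(u_n(x))$, with $l_n=1$, is immediate from (\ref{unif}). Apply (\ref{half}) to $J=\{1,\dots,\lfloor n/k\rfloor\}$. Since $\sharp R/n\to1/(2k)$ in probability, the right side of (\ref{half}) tends to
$$1-e^{-\tau/(2k)}-\tfrac12(1-e^{-\tau/k})=\tfrac12(1-e^{-\tau/(2k)})^2=O(k^{-2}).$$
This gives $D^\circ(u_n(x))$.

\emph{Step 4: (d)$\Rightarrow$(e).} This step uses the two conditions only at the fixed $x$. It starts with the usual blocking argument. Put $l=l_n$. For $k$ consecutive sets at distances at least $l$, the value of $v$ on their union differs from the product of its values by at most $(k-1)\alpha_{n,l}(u)$. In particular $v([n])\le v([l])^k+o(1)$ for every fixed $k$. Since $G(x)>0$, it follows that $p([l])\to0$.

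Fix $k\ge2$, and let $t=\lfloor n/k\rfloor$ and $J_s=\{(s-1)t+1,\dots,st\}$. The last $l$ indices of each $J_s$ and the indices in $(kt,n]$ contain an exceedance with probability at most $2kp([l])$. Hence
\begin{equation}\label{blocks}
\max_{A\subset[n]}\Big|v(A)-\prod_{s=1}^kv(A\cap J_s)\Big|\to0 .
\end{equation}
The choices $A=[n]$ and $A=[2t]$ give $v([t])\to e^{-\tau/k}$ and $v([2t])\to e^{-2\tau/k}$.

Put $\kappa_n=v([t])-v([2t])$. Then $\kappa_n=\sum_{t<i\le2t}\pi_i\le t\pi_t$. So for $B\subset[t]$,
$$p(B)\ge\sum_{i\in B}\pi_i\ge\kappa_n\sharp B/t .$$
Moreover $p(B)+p([t]\setminus B)\le p([t])+P[N([t])\ge2]$. Using the lower bound for $[t]\setminus B$ as well, we find
$$0\le p(B)-\kappa_n\sharp B/t\le p([t])-\kappa_n+P[N([t])\ge2].$$
The limits of $p([t])$ and of $\kappa_n$ are both $\tau/k+O(k^{-2})$. By $D^\circ(u_n(x))$,
$$\limsup_{n\to\infty}\max_{B\subset[t]}\big|v(B)-e^{-\tau\sharp B/n}\big|=o(1/k)\qquad\mbox{as }k\to\infty .$$
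By stationarity this applies to each of the $k$ factors in (\ref{blocks}). All factors lie in $[0,1]$, so the errors at most add. Letting $k\to\infty$ gives (\ref{unif}). \hfill$\Box$

\medskip
\textbf{The proof of Corollary 2.1}. (i) By (e), $P[M_n(X)\le u_{kn}(x)]\to G(x)^{1/k}$ for each $k$ when $G(x)>0$. By monotonicity this holds for all $x$. The convergence of types theorem shows that $G$ is max-stable, see Leadbetter et al. (1983, Chapter 1).

(ii) It suffices to derive $D^\circ(u_n(x))$ from $D(u_n(x))$. With $t=\lfloor n/k\rfloor$, the assumption on $F$ gives $EN([t])\to\tau/k$. Relation (\ref{blocks}), which used only $D(u_n(x))$, gives $p([t])\to1-e^{-\tau/k}$. Finally $P[N([t])\ge2]\le EN([t])-p([t])$, and the limit of the right side is $O(k^{-2})$. \hfill$\Box$

\medskip
\textbf{The proof of Theorem 2.3}. We perturb a Poisson sample on $\mathbb Z_n=\mathbb Z/n\mathbb Z$ by an interaction of $d=\sigma+1$ points. Put
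$$m=\lceil2/\omega(\delta)\rceil,\qquad \theta=\pm\frac1{8m^{d-1}},\qquad \epsilon=(e^2/m)^m=\delta^{2+o(1)} .$$
For $d=2$ let $w(x_1,x_2)=\cos(2\pi(x_1-x_2)/3)$. For $d=3$ let $w(x_1,x_2,x_3)=\cos(2\pi(x_1+x_2+x_3)/3)$. These functions on $\mathbb Z_n^d$ are symmetric, have mean zero, and are unchanged by a common shift of the arguments.

\emph{Step 1: the construction.} For $k\le m$, $x\in\mathbb Z_n^k$ and $V\subset[k]$ define
$$Z(V)=\sum_{\mathcal M}\prod_{S\in\mathcal M}\theta\,w(x_S).$$
The sum is over all families $\mathcal M$ of disjoint $d$-element subsets of $V$, and the empty family contributes $1$. We claim that $Z(V)\ge\frac12Z(V\setminus\{i\})>0$ for all $i\in V$. We use induction on $\sharp V$, as in the proof of the Lov\'asz local lemma (cf.\ Scott and Sokal 2005). We have
$$Z(V)=Z(V\setminus\{i\})+\sum_{i\in S\subset V,\ \sharp S=d}\theta\,w(x_S)Z(V\setminus S).$$
The sum has at most $m^{d-1}$ terms. By the induction hypothesis, $0<Z(V\setminus S)\le4Z(V\setminus\{i\})$. So the sum has modulus at most $\frac12Z(V\setminus\{i\})$, and the claim follows.

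Since $w$ has mean zero, $Z([k])$ is a probability density with respect to the uniform law on $\mathbb Z_n^k$. Draw $k$ from the Poisson law with mean $1$. Then draw $(x_1,\dots,x_k)$ with this density if $k\le m$, and uniformly if $k>m$. Put $X_i=1$ if $i\bmod n$ is one of these points, and $X_i=0$ otherwise. The sequence is strictly stationary, and $P[M_n(X)\le0]=e^{-1}$.

\emph{Step 2: the non-exceedance probabilities.} Take $u=0$. For $A\subset[n]$ put $a=\sharp A/n$ and $\chi(A)=n^{-1}\sum_{j\in A}e^{2\pi{\rm i}j/3}$. Since $\chi([n]\setminus A)=-\chi(A)$,
$$W(A):=n^{-d}\sum_{x\in([n]\setminus A)^d}w(x)=
\begin{cases}|\chi(A)|^2,&d=2,\\ -{\rm Re}\,\big(\chi(A)^3\big),&d=3.\end{cases}$$
There are $k!/((k-dj)!\,j!\,(d!)^j)$ families of $j$ disjoint $d$-element subsets of $[k]$. So for $k\le m$, the probability of drawing exactly $k$ points, all outside $A$, is $e^{-1}$ times the coefficient of $z^k$ in
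$$\exp\big((1-a)z+\theta W(A)z^d/d!\big).$$
For $k>m$ the same holds with $\theta$ replaced by $0$. The coefficients of both series are dominated by those of $\exp(z+|\theta|z^d)$. Evaluating this function at $z=m$ shows that its coefficients of order $k>m$ sum to at most $\epsilon$. Therefore
\begin{equation}\label{void}
\big|v(A)-\exp\big(-\sharp A/n+\theta W(A)/d!\big)\big|\le\epsilon .
\end{equation}

\emph{Step 3: the two estimates.} Let $X$ have $\theta>0$. Construct the donor with parameter $-\theta$ if $d=2$, and with parameter $\theta$ if $d=3$. Every interval $I\subset[n]$ has $|\chi(I)|\le1/n$. Thus $W(I)=O(1/n)$, and $W(I\setminus A)=(-1)^dW(A)+O(1/n)$ for $A\subset I$. In both cases the interaction terms cancel in $v(A)\wh v(I\setminus A)$ up to $O(1/n)$. By (\ref{void}), $\delta_n(0)=O(\epsilon+1/n)$, which is at most $\delta$ for small $\delta$.

Let $A$ and $B$ be the sets of multiples of $3$ in $[1,n/3]$ and in $(2n/3,n]$. Then $\chi(A)=\chi(B)=1/9$, so $|W(A\cup B)-W(A)-W(B)|=(2^d-2)9^{-d}$. By (\ref{void}), for some absolute $c',c>0$ and small $\delta$,
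$$|v(A\cup B)-v(A)v(B)|\ge c'\theta-O(\epsilon)\ge c\,\omega(\delta)^\sigma .$$
This is the required bound on $\alpha_{n,n/3}(0)$. \hfill$\Box$

\medskip
\textbf{The proof of Theorem 2.4}. We perturb a Poisson process in a way that intervals cannot detect. This idea goes back to Shepp's example in Goldman (1967) and to Moran (1967). Here it is carried out at all scales at once.

\emph{Step 1: the construction.} Let $\Lambda$ be the product of counting measure and Lebesgue measure on $\mathbb Z\times(0,\infty)$. For each $j\ge1$, divide $\mathbb Z$ into intervals of length $4\cdot2^j$ with a uniformly distributed offset. The offsets are independent. A \emph{box of order $j$} is the product of one of these intervals with $(2^{-j},2^{1-j}]$. Cut each box, from left to right, into four quarters $C_1,\dots,C_4$. Each quarter has $\Lambda$-measure $1$.

Define a point process $\Pi$ as follows. Given the offsets, its restrictions to the boxes and to $\mathbb Z\times(1,\infty)$ are independent. On $\mathbb Z\times(1,\infty)$ it is Poisson with intensity $\Lambda$. On a box its law has density
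$$1+(V_1-e^{-1})(V_2-V_3)(V_4-e^{-1})$$
with respect to the Poisson law, where $V_r$ is the indicator that $C_r$ contains no point. This density is positive and has mean $1$. Put $X_i=-\log\inf\{y:(i,y)\in\Pi\}$. The sequence is strictly stationary.

For $y_1,\dots,y_n\ge0$ let $\Gamma=\bigcup_{i\le n}\{i\}\times(0,y_i)$, and in each box put $s_r=\Lambda(\Gamma\cap C_r)$. Under the Poisson law conditioned to have no point in $\Gamma$, the $V_r$ are independent with means $e^{s_r-1}$. Hence
\begin{equation}\label{fdd}
P[X_i\le-\log y_i,\ i\le n]=e^{-\sum y_i}\,E\prod_{\rm boxes}\Big(1+e^{-3}(e^{s_1}-1)(e^{s_2}-e^{s_3})(e^{s_4}-1)\Big),
\end{equation}
where the expectation is over the offsets. Call a box \emph{active} if $s_1s_4>0$. All other boxes contribute the factor $1$. If a box of order $j$ is active, then the time ranges of $C_2$ and $C_3$ lie in $[n]$, and
\begin{equation}\label{active}
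1/\max_iy_i<2^j<n/2 .
\end{equation}

\emph{Step 2: proof of (i).} A factor in (\ref{fdd}) differs from $1$ only if at least three $y_i$ are positive. So the $X_i$ have distribution $G$ and are pairwise independent, which implies $D'(u_n(x))$. If all $y_i$ are equal, then $s_2=s_3$ in every active box. So $P[M_n(X)\le u]=G(u)^n$.

\emph{Step 3: proof of (ii).} Let $\be$ be regular. Then $D_n=n^{-1}\max_{i\le n}|S_i-\lambda i|\to0$ in probability. Indeed, $S_{\lfloor nt\rfloor}/n\to\lambda t$ in probability for each $t\in[0,1]$, and $S_i$ is monotone in $i$.

Fix $y',y''\in[0,b]$ with $b>0$. Take $y_i=y'/n$ if $\varepsilon_i=1$, and $y_i=y''/n$ if $\varepsilon_i=0$. By (\ref{active}), active boxes have $n/b<2^j<n/2$, so their number is bounded in terms of $b$. In an active box, the numbers of ones of $\be$ in the time ranges of $C_2$ and $C_3$ differ by at most $4nD_n$. Thus $|s_2-s_3|\le2^{-j}\cdot4nD_n\le4bD_n$. It follows that the right side of (\ref{fdd}), as a function of $\be$, tends in probability to $\exp(-\lambda y'-(1-\lambda)y'')$.

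Given $\be$, the probability in (\ref{LT}) is a product of two such expressions. The one for $X$ has $(y',y'')=(e^{-\min\{x,y\}},e^{-y})$, and the one for $\wh X$ has $(y',y'')=(0,e^{-x})$. The product tends to $G(\min\{x,y\})G^{1-\lambda}(\max\{x,y\})$, and bounded convergence gives (\ref{LT}). The pairs $(e^{-x},0)$ and $(0,e^{-x})$ give (\ref{inv}) in the same way.

\emph{Step 4: proof of (iii).} Let $x=-\log6$, $h=2^j$ with $j\ge2$, $n=3h$, and $A=[n]\setminus(2h,5h/2]$. Take $y_i=6/n=2/h$ for $i\in A$, and $y_i=0$ otherwise. By (\ref{active}), only boxes of order $j$ can be active. For such a box, $C_2$ has time range $(a,a+h]$ with $1\le a<h$. This range lies in $A$, so $s_2=1\ge s_3$. Hence the product in (\ref{fdd}) is always at least $1$.

With probability $1/8$ there is a box of order $j$ with $h/4\le a<3h/4$. It has $s_1\ge1/4$, $s_3\le3/4$ and $s_4\ge1/4$. Therefore, with $c>0$ independent of $j$,
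$$P[M(X,A)\le u_n(x)]\ge(1+c)e^{-5},\qquad\mbox{while}\qquad G(x)^{\sharp A/n}=e^{-5}.$$
So (\ref{unif}) fails at this $x$. Since $D^\circ(u_n(x))$ holds, Step 4 of the proof of Theorem 2.1 shows that $D(u_n(x))$ fails. \hfill$\Box$

\end{document}
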